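# A Short Proof of the Convergence-Rate Bounds for Informed RRT\*

Claude

*Autonomous unpublished manuscript*

**Abstract**—Informed RRT\* shortens a path by sampling the free part of a shrinking prolate hyperspheroid. Gammell, Barfoot, and Srinivasa place its expected rate of convergence between $(n-1)/(n+1)$ and $1$ on holonomic minimum-path-length problems in $\mathbb R^n$. The lower bound is attained with unlimited rewiring and no obstacles. Their proof evaluates an $n$-fold integral in hyperspheroidal coordinates.

This paper derives the theorem from the volume of the hyperspheroid. In the best case, each iteration multiplies this volume by a uniform random number, $U$, and the rate is $E[U^{2/(n-1)}]$. Obstacles, which the earlier calculation omits, are handled by two further volume arguments. The results hold for $n\ge2$, a point goal, any tuning, and any closed free space with positive volume in every neighbourhood of the start. The rate is taken to be the upper limit of the conditionally expected ratio of successive errors, which agrees with the original definition whenever that limit exists.

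## I. Introduction

Anytime planners such as RRT\* [1] keep improving a solution after they find it. When cost is path length, every better solution lies in a prolate hyperspheroid with foci at the start and goal. Informed RRT\* [2], [3] draws its samples from the free part of this region, the *informed set*.

The central theorem about this planner is that its expected rate of convergence lies in $[\frac{n-1}{n+1},1]$, and that the lower bound is attained without obstacles and with unlimited rewiring [3, Theorem 20]. The published proof first computes the expected next cost exactly, using curvilinear coordinates and beta-function identities. It then extracts the rate with l'Hôpital's rule.

This paper shows that the exact expectation is not needed. The hyperspheroid through a uniform sample encloses a uniformly distributed fraction, $U$, of the informed set. Without obstacles, the error is asymptotically proportional to the volume raised to the power $2/(n-1)$. The best rate is therefore

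$$\int_0^1u^{2/(n-1)}\,du=\frac{n-1}{n+1}.$$

Section II defines the problem and the rate, and Section III reviews earlier work in those terms. Section IV describes how one iteration changes the informed set. Section V proves the theorem and the companion bounds for other samplers. Section VI discusses the scope of the results.

### A. Statement of Contributions

This paper uses no lemma of [3] and contributes the following:

- Proves the obstacle-free rate with the single integral above (Lemmas 5 and 6).
- Removes the initial waiting period that [3] uses to account for a finite edge length (Lemma 4).
- Proves the bounds in the presence of obstacles (Theorem 10), and shows that the rate of Definition 3 equals $1$ whenever they block the straight line to the goal (Lemma 8).
- Recovers the bounds for RRT\* with and without rectangular rejection sampling (Corollary 11).

## II. Problems, Planners, and Rates

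The setting is that of the rate analysis in [3, Section VI] (Definitions 1 and 2).

**Definition 1 (Holonomic minimum-path-length planning).** Let $X_{\rm free}\subseteq\mathbb R^n$, $n\ge2$, be closed and contain distinct states $\mathbf x_{\rm start}$ and $\mathbf x_{\rm goal}$. Let $c^*$ be the infimum of the lengths of paths joining them in $X_{\rm free}$. Define

$$c_{\min}:=\|\mathbf x_{\rm goal}-\mathbf x_{\rm start}\|,\qquad \hat f(\mathbf x):=\|\mathbf x-\mathbf x_{\rm start}\|+\|\mathbf x-\mathbf x_{\rm goal}\|,$$

and the prolate hyperspheroid $X_{\rm PHS}(t):=\{\mathbf x\in\mathbb R^n\mid\hat f(\mathbf x)<t\}$.

So that informed sets can be sampled, $X_{\rm free}$ is assumed to have positive volume in every neighbourhood of the start. This is automatic when it is the closure of an open set, as in [1].

**Definition 2 (The planners).** Iterations are counted from a given finite tree containing a solution of cost $c_0>c^*$. Let $c_i$ be the solution cost after $i$ iterations and $\mathcal F_i$ the history up to then.

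The next iteration draws a sample, $\mathbf x_i$, and moves towards it from the nearest vertex as far as the maximum edge length, $\eta\in(0,\infty]$, allows. If this motion is collision free, its endpoint, $\mathbf x_{\rm new}$, is added to the tree. It takes its cheapest available parent and becomes the parent of each neighbour whose cost it lowers. Edges are collision-free segments of length at most $\eta$. Vertices off the current solution may be pruned. The *tuning*, meaning $\eta$ and the rule for selecting neighbours, is arbitrary.

Given $\mathcal F_i$, the sample is uniform on a set $S_i$:

- For *Informed RRT\**, $S_i=X_{\rm free}\cap X_{\rm PHS}(c_i)$.
- For *RRT\**, $S_i$ is a fixed set of finite volume containing $X_{\rm free}$.
- For *rectangular rejection sampling*, $S_i$ is a hyperrectangle containing $X_{\rm PHS}(c_i)$, and rejected samples count as iterations.

The *ideal case* has no obstacles and unlimited rewiring. That is, $X_{\rm free}$ is convex with the start and goal in its interior, $\eta=\infty$, and every vertex is a neighbour.

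Convergence is measured by the ratio of successive errors (Definition 3). These errors are almost surely positive, as noted after Lemma 4.

**Definition 3 (Rate of convergence).** Let

$$e_i:=c_i-c^*,\qquad R_i:=\frac{e_{i+1}}{e_i},\qquad \mu_i:=E[R_i\mid\mathcal F_i].$$

The rate of convergence is $\mu:=\limsup_{i\to\infty}\mu_i$. Convergence is called sublinear when $\mu=1$.

Three textbook facts are used below [4, Theorems 2.4.1, 4.2.12, and 4.6.10]. The first is the strong law of large numbers. The second is that a nonnegative martingale converges almost surely. The third is that, for $[0,1]$-valued functions $Y_i$ of the sample sequence,

$$Y_i\to Y\ \text{a.s.}\quad\Longrightarrow\quad E[Y_i\mid\mathcal F_i]\to Y\ \text{a.s.}\tag{1}$$

In [3], the rate is defined as $\lim R_i$ and its expectation is evaluated as $\lim\mu_i$. If either limit exists almost surely then it equals $\mu$, in the first case by (1). Bounds on $\mu$ therefore give the theorem under both readings. The distinction matters because $R_i$ itself does not converge in the ideal case (Section V-A).

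## III. Prior Work on Convergence Rates

The relevant work comes from motion planning and from random search (Sections III-A and III-B).

### A. Informed Sampling

Gammell et al. [5] study a sequence of confocal hyperspheroids, each passing through a uniform sample of its predecessor. They compute the expected next diameter in hyperspheroidal coordinates and differentiate it to find the constant $(n-1)/(n+1)$. They apply this result to obstacle-free planning in [2].

Gammell et al. [3] state the bounds for all holonomic minimum-path-length problems and add those for RRT\* and rejection sampling. Their calculation is for the ideal case, which they treat as the best case of every problem. That step needs an argument. Conditioning on free space can lower the mean of $\hat f$, as it does in a thin tube around the straight line. The error is also measured from $c^*$, which may exceed $c_{\min}$. Gammell and Strub [6] survey rates for other planners.

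Unlike these analyses, this paper needs no coordinate system and treats obstacles explicitly.

### B. Adaptive Random Search

Patel et al. [7] and Zabinsky and Smith [8] analyze *pure adaptive search*, which samples uniformly from the points that improve an objective. Bulger and Wood [9] allow such a search to pause between improvements. That the volume of the improving set shrinks by independent uniform factors is standard in this literature. It is also the basis of Skilling's nested sampling [10].

Lemma 5 is this known principle. Informed RRT\* performs pure adaptive search on $\hat f$ in the ideal case, and the principle survives as an inequality in every other case.

## IV. The $L^2$ Informed Set

For $t>c_{\min}$, the set $X_{\rm PHS}(t)$ is an ellipsoid with one diameter $t$ and $n-1$ diameters $\sqrt{t^2-c_{\min}^2}$. Its volume is

$$V(t)=2^{-n}\zeta_n\,t\,(t^2-c_{\min}^2)^{(n-1)/2},\tag{2}$$

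where $\zeta_n=\pi^{n/2}/\Gamma(\frac n2+1)$ is the volume of the unit ball. With $\theta:=2/(n-1)$, this reads

$$V(t)^\theta=(t-c_{\min})\,k(t),\qquad k(t):=(2^{-n}\zeta_nt)^\theta(t+c_{\min}).\tag{3}$$

The function $k$ is positive, continuous, and increasing on $[c_{\min},\infty)$.

Let $\lambda$ denote volume and let

$$W(t):=\lambda\big(X_{\rm free}\cap X_{\rm PHS}(t)\big)\le V(t).$$

This function is nondecreasing, and it is positive for $t>c_{\min}$ by Definition 1. It is continuous because the level sets of $\hat f$ have zero volume.

A solution can only be improved by routing it through the sample itself (Lemma 4). The argument sharpens those of [3, Lemmas 4 and 5].

**Lemma 4 (The form of an improved solution).** *For each planner, almost surely, if $c_{i+1}<c_i$ then the old tree has vertices $\mathbf u,\mathbf v$ with*

$$c_{i+1}=a_{\mathbf u\mathbf v}+\|\mathbf x_i-\mathbf u\|+\|\mathbf x_i-\mathbf v\|,\tag{4}$$

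*where $a_{\mathbf u\mathbf v}$ is the length in that tree from the start to $\mathbf u$ plus the length from $\mathbf v$ to the goal. Consequently,*

$$c_{i+1}\ge\min\{c_i,\hat f(\mathbf x_i)\},\tag{5}$$

*with equality in the ideal case.*

*Proof.* Discard the null event that $\mathbf x_i$ is already a vertex. Every new edge has $\mathbf x_{\rm new}$ as an endpoint, so a better solution must visit that state.

Suppose $\mathbf x_{\rm new}\ne\mathbf x_i$. Then the vertex $\mathbf w$ nearest to $\mathbf x_i$ is at a distance $d>\eta$, and the open ball of radius $d$ about $\mathbf x_i$ contains no old vertex. This ball contains the closed ball of radius $\eta$ about $\mathbf x_{\rm new}$, apart from $\mathbf w$. Hence $\mathbf x_{\rm new}$ is neither the start nor the goal and can be joined only to $\mathbf w$, so no solution visits it.

Thus $\mathbf x_{\rm new}=\mathbf x_i$. Taking $\mathbf u$ and $\mathbf v$ to be its predecessor and successor on the new solution gives (4), and the triangle inequality gives (5). In the ideal case, the planner considers the path from the start directly to $\mathbf x_i$ and on to the goal, which has cost $\hat f(\mathbf x_i)$. ∎

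By (4), the cost can reach $c^*$ only if the sample lies in one of finitely many null sets. Almost surely, then, $e_i>0$ for all $i$.

Inequality (5) is simplest when expressed in volumes (Lemma 5).

**Lemma 5 (The uniform shrinking of the informed set).** *For Informed RRT\*, there are independent variables $U_i$, each uniform on $(0,1)$ given $\mathcal F_i$, such that*

$$W(c_{i+1})\ge U_i\,W(c_i),\tag{6}$$

*with equality in the ideal case.*

*Proof.* Given $\mathcal F_i$, the variable $\hat f(\mathbf x_i)$ is less than $c_i$ and has the continuous distribution function $W(t)/W(c_i)$, $t\le c_i$. Therefore $U_i:=W(\hat f(\mathbf x_i))/W(c_i)$ is uniform and independent of the past. Applying $W$ to (5) gives (6). ∎

## V. Rates of Convergence

The rate is found first without obstacles and then bounded with them (Sections V-A and V-B). The other two planners are treated last (Section V-C).

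### A. Obstacle-Free Problems

Raising (6) to the power $\theta$ turns volumes back into errors (Lemma 6).

**Lemma 6 (The obstacle-free rate).** *For Informed RRT\* with any tuning, $\mu_i\ge\frac{n-1}{n+1}$ whenever $X_{\rm PHS}(c_i)\subseteq X_{\rm free}$. In the ideal case, $\mu_i\to\frac{n-1}{n+1}$ almost surely.*

*Proof.* If $X_{\rm PHS}(c_i)\subseteq X_{\rm free}$, then $c^*=c_{\min}$ and $W=V$ up to $c_i$. By (3) and (6),

$$R_i\ \ge\ U_i^\theta\,\frac{k(c_i)}{k(c_{i+1})}\ \ge\ U_i^\theta,\tag{7}$$

and $E[U_i^\theta]=\frac1{1+\theta}=\frac{n-1}{n+1}$.

In the ideal case, $W(c_i)=W(c_0)U_0\cdots U_{i-1}\to0$ almost surely, so $c_i\to c_{\min}$. The hyperspheroids shrink to the segment from start to goal and eventually lie in $X_{\rm free}$. From then on, the first inequality in (7) is an equality. This gives $R_i\le U_i^\theta\,k(c_i)/k(c_{\min})$, and the last factor is determined by $\mathcal F_i$ and tends to $1$. ∎

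This completes the case of the theorem that is calculated in [2], [3], [5]. The proof also shows that $R_i-U_i^\theta\to0$ in the ideal case, so $R_i$ almost surely has no limit there.

### B. Problems with Obstacles

A rate below one forces the error to fall geometrically (Lemma 7).

**Lemma 7 (Geometric decay of the error).** *For each planner, almost surely, $\mu<1$ implies $\limsup e_i^{1/i}<1$.*

*Proof.* The sequence $e_i/(\mu_0\cdots\mu_{i-1})$ is a nonnegative martingale and is therefore almost surely bounded. ∎

Such decay is impossible when the straight line is blocked. The informed set then stays large while the set of improving samples shrinks (Lemma 8).

**Lemma 8 (Sublinear convergence when the straight line is blocked).** *If $c^*>c_{\min}$, then $\mu=1$ almost surely for each planner and any tuning.*

*Proof.* By (4), an improving sample lies in one of the $O(i^2)$ shells

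$$c^*-a_{\mathbf u\mathbf v}\ \le\ \|\mathbf x-\mathbf u\|+\|\mathbf x-\mathbf v\|\ <\ c_i-a_{\mathbf u\mathbf v}.$$

Each shell lies between two confocal hyperspheroids whose transverse diameters are at most $c_0$ and differ by at most $e_i$. (If the inner one is empty, use the segment from $\mathbf u$ to $\mathbf v$.) Their conjugate diameters then differ by at most $\sqrt{2c_0e_i}$. Volume is proportional to the product of the diameters, so each shell has volume $O(\sqrt{e_i})$, with a constant depending only on $n$ and $c_0$.

Since $\lambda(S_i)\ge W(c^*)>0$,

$$1-\mu_i\ \le\ P(c_{i+1}<c_i\mid\mathcal F_i)\ =\ O\big(i^2\sqrt{e_i}\big).$$

If $\mu<1$, the right side tends to zero by Lemma 7, which is a contradiction. ∎

The remaining possibility is that the straight line is free but obstacles touch it. The argument of (7) still applies once $k$ is replaced by a running maximum (Lemma 9).

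**Lemma 9 (The lower bound when the straight line is free).** *If $c^*=c_{\min}$, then $\mu\ge\frac{n-1}{n+1}$ almost surely for Informed RRT\* with any tuning.*

*Proof.* The proof is given in the Appendix. ∎

These cases together give [3, Theorem 20] (Theorem 10).

**Theorem 10 (The convergence rate of Informed RRT\*).** *For every problem in Definition 1 and every tuning, the rate of Informed RRT\* in Definition 3 satisfies $\frac{n-1}{n+1}\le\mu_{\rm Inf}\le1$ almost surely. In particular,*

$$\frac{n-1}{n+1}\le E[\mu_{\rm Inf}]\le1.$$

*The lower bound is attained in the ideal case, where $\mu_i$ converges to it almost surely.*

*Proof.* The upper bound holds because the cost never increases. The lower bound is Lemma 8 or Lemma 9, according to whether $c^*>c_{\min}$ or $c^*=c_{\min}$. The ideal case is Lemma 6. ∎

### C. Comparison with Other Samplers

The same volumes give [3, Theorems 18 and 19] (Corollary 11).

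**Corollary 11 (The rates of RRT\* with and without rejection sampling).** *For every problem in Definition 1 and every tuning, almost surely,*

$$\mu_{{\rm RRT}^*}=1\qquad\text{and}\qquad 1-\frac{\zeta_n}{(n+1)2^{n-1}}\le\mu_{\rm Rect}\le1.$$

*The lower bound is attained in the ideal case by the tightest bounding rectangle.*

*Proof.* By Lemma 8, it suffices to take $c^*=c_{\min}$. Let $p_i:=V(c_i)/\lambda(S_i)$. By (5), $P(c_{i+1}<t\mid\mathcal F_i)\le V(t)/\lambda(S_i)$ for $c_{\min}\le t\le c_i$. Integrating over $t$ with (2) gives

$$c_i-E[c_{i+1}\mid\mathcal F_i]\ \le\ p_i\int_{c_{\min}}^{c_i}\frac{V(t)}{V(c_i)}\,dt\ =\ p_i\,\frac{c_i^2-c_{\min}^2}{(n+1)c_i}.\tag{8}$$

Dividing by $e_i$ shows that $1-\mu_i\le2p_i/(n+1)$.

For RRT\*, $\mu<1$ would give $c_i\to c_{\min}$ by Lemma 7. Then $p_i\to0$ and $\mu=1$, a contradiction.

For rejection sampling, map the hyperspheroid affinely onto the unit ball. The rectangle becomes a parallelepiped whose opposite faces are at least $2$ apart, so its volume is at least $2^n$. Hence $p_i\le\zeta_n/2^n$, with equality for the tightest rectangle.

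In the ideal case with that rectangle, fix $t>c_{\min}$. While $c_i\ge t$, each iteration brings the cost below $t$ with probability at least $W(t)/\lambda(S_0)>0$. Thus $c_i\to c_{\min}$ almost surely, (8) is eventually an equality, and $\mu_i$ tends to the stated bound. ∎

Since $\zeta_n<2^n$, Informed RRT\* has the smallest best-case rate of the three planners, as stated in [3, Corollary 21]. The equality case of (8) is the exact obstacle-free expectation of [3, Lemma 17].

## VI. Discussion & Conclusion

The constant $(n-1)/(n+1)$ has a direct geometric explanation. As the error vanishes, the hyperspheroid keeps its length while its other $n-1$ diameters shrink like the square root of the error. Its volume therefore has exponent $(n-1)/2$, and Lemma 5 converts that exponent into a rate.

The inequalities of Theorem 10 also hold for a finite set of $z$ goals, with $\hat f$ and $c_{\min}$ taken as minima over the goals. A new state is almost surely not a goal, since the sample would have to lie on one of finitely many lines. The only other changes are that $W\le zV$ and that Lemma 8 has at most $z$ times as many shells.

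This paper does not show that $\mu_i$ converges for every arrangement of obstacles, which is why Definition 3 uses an upper limit. It also neither uses nor claims the version of [3, Lemma 17] with obstacles.

## Appendix: Proof of Lemma 9

The proof compares the volume with a running maximum, in the manner of the classical Pólya-peak argument for functions of irregular growth.

**Lemma 9 (The lower bound when the straight line is free).** *If $c^*=c_{\min}$, then $\mu\ge\frac{n-1}{n+1}$ almost surely for Informed RRT\* with any tuning.*

*Proof.* Fix a rational $\beta>\theta$ and define

$$h(t):=\frac{W(t)^\beta}{t-c_{\min}},\qquad H_i:=\max_{c_{\min}<t\le c_i}h(t),\qquad q_i:=\frac{h(c_i)}{H_i}\in(0,1].$$

By (3) and $W\le V$, there is a constant $K$ with $h(t)\le K(t-c_{\min})^{\beta/\theta-1}$ for $t\le c_0$. The maximum therefore exists, and

$$H_i\le K\,e_i^{\beta/\theta-1}.\tag{9}$$

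Since $H_{i+1}\le H_i$, raising (6) to the power $\beta$ gives the analogue of (7),

$$R_i\ \ge\ U_i^\beta\,\frac{h(c_i)}{h(c_{i+1})}\ \ge\ U_i^\beta\,\frac{q_i}{q_{i+1}}.\tag{10}$$

Let $L:=\limsup q_i$.

*Case $L>0$.* For each rational $b>0$, (10) implies

$$\mu_i\ \ge\ \frac{q_i}{b}\left(\frac1{1+\beta}-P(q_{i+1}>b\mid\mathcal F_i)\right).$$

The probability tends to zero on the event $L<b$, by (1) applied to the indicators of the decreasing events $\{\sup_{j>i}q_j>b\}$. On that event, $\mu\ge L/(b(1+\beta))$. Letting $b\downarrow L$ gives $\mu\ge1/(1+\beta)$.

*Case $L=0$.* If $H_{i+1}<H_i$, the maximum defining $H_i$ is attained in $(c_{i+1},c_i]$. Then (6) gives

$$H_i\ \le\ \frac{W(c_i)^\beta}{e_{i+1}}\ \le\ \frac{h(c_{i+1})}{U_i^\beta}\ =\ \frac{q_{i+1}H_{i+1}}{U_i^\beta}.$$

For each rational $\delta\in(0,1)$, eventually $q_{i+1}\le\delta^\beta$. From then on, whether or not $H_i$ decreases,

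$$H_{i+1}/H_i\ \ge\ \min\{1,U_i/\delta\}^\beta.$$

The logarithms of the right side are independent and identically distributed with mean $-\beta\delta$. By the strong law, $\liminf\frac1i\log H_i\ge-\beta\delta$ for every such $\delta$. With (9), this gives $\liminf e_i^{1/i}\ge1$, so $\mu=1$ by Lemma 7.

In both cases $\mu\ge1/(1+\beta)$ almost surely. Letting $\beta\downarrow\theta$ gives $\mu\ge1/(1+\theta)=\frac{n-1}{n+1}$. ∎

## References

[1] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, vol. 30, no. 7, pp. 846–894, 2011.

[2] J. D. Gammell, S. S. Srinivasa, and T. D. Barfoot, "Informed RRT\*: Optimal sampling-based path planning focused via direct sampling of an admissible ellipsoidal heuristic," in *Proc. IROS*, 2014. arXiv:1404.2334.

[3] J. D. Gammell, T. D. Barfoot, and S. S. Srinivasa, "Informed sampling for asymptotically optimal path planning," *IEEE Trans. Robotics*, vol. 34, no. 4, pp. 966–984, 2018. Consolidated version: arXiv:1706.06454.

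[4] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[5] J. D. Gammell, S. S. Srinivasa, and T. D. Barfoot, "On recursive random prolate hyperspheroids," Tech. Rep. TR-2014-JDG002, 2014. arXiv:1403.7664.

[6] J. D. Gammell and M. P. Strub, "Asymptotically optimal sampling-based motion planning methods," *Annual Review of Control, Robotics, and Autonomous Systems*, vol. 4, 2021. arXiv:2009.10484.

[7] N. R. Patel, R. L. Smith, and Z. B. Zabinsky, "Pure adaptive search in Monte Carlo optimization," *Mathematical Programming*, vol. 43, pp. 317–328, 1989.

[8] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Mathematical Programming*, vol. 53, pp. 323–338, 1992.

[9] D. W. Bulger and G. R. Wood, "Hesitant adaptive search for global optimisation," *Mathematical Programming*, vol. 81, pp. 89–102, 1998.

[10] J. Skilling, "Nested sampling for general Bayesian computation," *Bayesian Analysis*, vol. 1, no. 4, pp. 833–859, 2006.
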